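# Heterogeneous Slopes without Exogeneity: Unproxied Factors as Latent Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels with interactive effects in which each unit has its own slopes, the regressors may be correlated with the idiosyncratic error, and no instrument is observed. Some factors may be absent from the outcome equation, but it is not known which. Suppose the loadings are continuously distributed, subject to unknown exclusions common to all units. We show that the slopes are locally identified if and only if the classical rank condition survives the loss of any one instrument. With $K$ regressors whose loadings are unrestricted, this means that there are $q>K$ excluded factors, and identification is then global. Under strong factors and cross-sectionally independent, mixing errors, we recover all equations that meet the condition, up to their labels. The unit-specific estimates are asymptotically equivalent to two-stage least squares with observed factors, at any relative growth rate of $N$ and $T$. Cross-section averages that span exactly the confounding factors save one instrument, at the cost of an error of order $N^{-1/2}$. With unrestricted loadings, $q>K$, bounded slopes and a bounded loading density, the mean slope admits $\sqrt N$-normal inference when $N=o(T^{q-K+1})$, and this exponent is sharp.

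**Contents**

1. Introduction
2. The Model
3. Identification Results
4. Estimation Results
5. Technical Notes
6. Proofs

## 1. Introduction

The Common Correlated Effects (CCE) estimator of Pesaran (2006) allows unit-specific slopes and regressors that are correlated with unobserved factors. Like the estimator of Bai (2009), it needs the regressors to be uncorrelated with the idiosyncratic error. Simultaneity and measurement error violate this requirement. The usual remedy in heterogeneous panels is to find observed exogenous variables, as in Harding and Lamarche (2011) and Norkutė et al. (2021).

Juodis (2022) draws attention to factors $F_\perp$ that move the regressors, stay out of the outcome equation, and are missed by cross-section averages. In that paper they are a nuisance. They add a common error of order $N^{-1/2}$ to every unit-specific estimate (Theorem S.1 and Note 6 of its supplement).

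However, a variable that moves the regressors and is excluded from the outcome is an instrument. The obstacle is that factors are revealed only up to rotation, so instruments and confounders arrive mixed together. With $NK$ free slopes, it is not evident that they can be separated.

The simplest case shows how this can be done. Take one regressor, one confounder and two excluded factors. The loadings of a unit's outcome and regressor span a plane in $\mathbb R^3$. The planes vary across units, but each contains the direction of the confounder. Their intersection reveals that direction, and with it every slope. With only one excluded factor, each plane fills $\mathbb R^2$ and reveals nothing.

We develop this observation for simultaneous systems with continuously distributed loadings and exclusions common to all units.

1. **Rank condition.** An equation is locally identified exactly when the classical rank condition holds with one instrument to spare. Such equations are globally identified up to their labels (Theorem 1).
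2. **Order condition.** Suppose the regressor loadings are unrestricted and there are $R$ confounders and $q\ge K$ excluded factors. The common components of $N\geq R$ units determine the slopes if $N(q-K)>Rq$, and fail to do so if $N(q-K)<Rq$ (Theorem 2).
3. **Oracle estimation.** Suppose the factors are strong and the errors are mixing and independent over units. Then not knowing the instruments has no first-order cost for the unit-specific slopes of an identified equation (Theorem 3).
4. **The role of averages.** Averages that span exactly the confounders remove the need for the spare instrument. With unrestricted loadings, $q=K$ and $R$ averages, the analogue of the error term in Juodis (2022) is an efficiency bound (Theorem 4).
5. **The mean slope.** With unrestricted loadings, $q>K$ and boundedness conditions, the critical exponent for $\sqrt N$-estimation is $q-K+1$ (Theorem 5).

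The closest earlier work is Bai and Ng (2010). They instrument endogenous panel regressors by their estimated common components. Their slope is common and their error has no factors, so every factor is a valid instrument.

Regressor-specific factors also appear in Stauskas and De Vos (2024) and Chen and Freeman (2026), under exogeneity. Moon and Weidner (2026) separate low-rank regressors from interactive effects when the slope is common. Kaddoura (2026) identifies unit-specific slopes for fixed $N$, again under exogeneity. Identification without instruments has also been obtained from restrictions on error covariances, see Rigobon (2003) and, for short panels, arXiv:2612.21272. To our knowledge, no earlier result identifies unrestricted unit-specific slopes under endogeneity when both the instruments and the exclusions are unknown.

## 2. The Model

### 2.1. DGP and Assumptions

For $i=1,\dots,N$ let

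$$y_i=X_i\beta_i+F\lambda_i+\varepsilon_i,\qquad X_i=F\Lambda_i+F_\perp\Lambda_{i,\perp}+V_i. \tag{1}$$

Here $X_i$ is $[T\times K]$, $F$ is $[T\times R]$ and $F_\perp$ is $[T\times q]$, with $K,R,q\ge1$ fixed. Put $m=K+1$, $r=R+q$ and $F_e=(F,F_\perp)$. The reduced form is

$$D_i\equiv(y_i,X_i)=F_e\Pi_i+E_i,\qquad \Pi_i=(a_i,B_i), \tag{2}$$

where $B_i=(\Lambda_i',\Lambda_{i,\perp}')'$ and $E_i=(\varepsilon_i+V_i\beta_i,V_i)$ has rows $e_{i,t}'$. The exclusion of $F_\perp$ says that

$$a_i-B_i\beta_i=\ell_{i,0}\equiv(\lambda_i',0')'\in S_0\equiv\mathbb R^R\times\{0\}. \tag{3}$$

The vector $h_i$ collects all time-invariant characteristics of unit $i$. We write $\mathrm E_i$ and $\mathrm{Var}_i$ for moments given $h_i$, and $\Delta,\Delta_p$ for finite constants.

**Assumption 1 (Unit Heterogeneity).** *(a) The $h_i$ are iid and $\|\Pi_i\|\le\Delta$. (b) There are non-random, non-zero subspaces $S_1,\dots,S_K$ with $S_0+\dots+S_K=\mathbb R^r$, and invertible $[m\times m]$ matrices $\Gamma_i$ with first column $(1,-\beta_i')'$, such that $\Pi_i\Gamma_i=(\ell_{i,0},\dots,\ell_{i,K})$ has a Lebesgue density on $S_0\times\dots\times S_K$.*

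Thus each unit obeys $m$ simultaneous equations with its own coefficients $\Gamma_i$, and equation $g$ loads only on the subspace $S_g$. None of the subspaces is known. The coefficients may depend on the loadings in any way.

We call the special case in which $(\lambda_i,B_i)$ has a density the **unrestricted case**. There $S_1=\dots=S_K=\mathbb R^r$.

**Assumption 2 (Factors).** *The rows of $F_e$ form a non-random sequence with $T^{-1}F_e'F_e\to I_r$.*

This covers stationary ergodic factors by conditioning. Any positive definite limit can be normalized to $I_r$ without changing $S_0$.

**Assumption 3 (Errors).** *(a) The pairs $(h_i,\{e_{i,t}\}_{t\ge1})$ are independent over $i$. (b) Given $h_i$, the process $e_{i,t}$ has mean zero, satisfies $\mathrm E_i\|e_{i,t}\|^p\le\Delta_p$ for every $p$, and is absolutely regular with coefficients at most $\Delta\rho^k$ at lag $k$, for some $\rho<1$. (c) The eigenvalues of $\mathrm{Var}_i(\operatorname{vec}E_i)$ are at least $1/\Delta$.*

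No orthogonality between $V_i$ and $\varepsilon_i$ is imposed at any lead or lag.

### 2.2. Observationally Equivalent Formulations

The common components $F_e\Pi_i$ determine the $\Pi_i$ up to one invertible matrix. Suppose that $a_i-B_i\tilde\beta_i\in S$ for all $i$, for some subspace $S$ and slopes $\tilde\beta_i$. After a rotation of the factors, the same data then satisfy Eq. (1) with slopes $\tilde\beta_i$ and errors $E_i(1,-\tilde\beta_i')'$. Assumptions 2 and 3 continue to hold. Identification therefore depends on which subspaces have this property.

Let $M_S$ be the orthogonal projector onto $S^\perp$. The distance between two subspaces is the distance between their projectors.

**Definition.** A subspace $S$ with $0<\dim S<r$ is *admissible* if $\operatorname{rk}(M_S\Pi_i)\le K$ almost surely. It is *determinate* if this rank equals $K$ almost surely and $S$ is isolated among the admissible subspaces of its dimension.

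Both notions are invariant to a change of basis for the factors. A determinate subspace gives each unit one equation, namely the kernel of $M_S\Pi_i$.

The slopes are locally identified exactly when $S_0$ is determinate. To see necessity, note that $\operatorname{rk}(M_{S_0}\Pi_i)=\operatorname{rk}\Lambda_{i,\perp}$. If this rank is below $K$, any null vector of $\Lambda_{i,\perp}$ can be added to $\beta_i$. If it equals $K$ but other admissible subspaces converge to $S_0$, they yield slopes $\tilde\beta_i\to\beta_i$ for any finite set of at least $R$ units. These cannot all equal $\beta_i$, because the corresponding $\ell_{i,0}$ span $S_0$.

## 3. Identification Results

### 3.1. The Rank Condition

For $J\subset\{0,\dots,K\}$ let $S_J=\sum_{g\in J}S_g$. Define the *surplus* of equation $g$ by

$$\delta_g=\min_{J\ne\emptyset,\ g\notin J}\big\{\dim(S_J+S_g)-\dim S_g-|J|\big\}. \tag{4}$$

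The expression in braces is the number of factors that enter the equations in $J$ but not equation $g$, less the number of those equations.

**Theorem 1.** *Under Assumption 1:*

*(i) If $\delta_0\ge0$, then $\operatorname{rk}\Lambda_{i,\perp}=K$ almost surely. Otherwise $\operatorname{rk}\Lambda_{i,\perp}<K$.*

*(ii) The determinate subspaces are exactly the $S_g$ with $\delta_g\ge1$.*

*(iii) In the unrestricted case $\delta_0=q-K$. If $q>K$, then $S_0$ is the only determinate subspace, and the only admissible subspace of dimension at most $R$.*

Part (i) is the generic form of the rank condition of Koopmans et al. (1950). It governs identification when $F$ and $F_\perp$ are observed.

Part (ii) shows that observing neither raises the requirement from $\delta_0\ge0$ to $\delta_0\ge1$. Equivalently, the classical condition must still hold after any one linear combination of the instruments is moved to the controls. Part (ii) also rules out spurious solutions, because every determinate subspace belongs to a structural equation.

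**Example (Supply and Demand).** Let $K=1$, and let each market have its own demand and supply elasticities. If at least two factors shift supply only, all demand elasticities are identified. If at least two shift demand only, so are all supply elasticities. Any finite number of further factors may shift both curves. The signs of the slopes tell the two solutions apart.

### 3.2. The Order Condition

The next result counts how many units are needed. A *solution* is an $R$-dimensional subspace $S$ together with slopes $\tilde\beta_1,\dots,\tilde\beta_N$ such that $a_i-B_i\tilde\beta_i\in S$ for all $i\le N$.

**Theorem 2.** *Under Assumption 1, in the unrestricted case with $q\ge K$ and fixed $N\ge R$, almost surely:*

*(i) If $N(q-K)>Rq$, the true structure is the only solution.*

*(ii) If $N(q-K)<Rq$, there are solutions whose slopes differ from the true ones and are arbitrarily close to them.*

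Each unit contributes $q-K$ overidentifying restrictions, and locating the confounders uses up $Rq$ of them. For $K=1$ and $R=q=2$, five units suffice. This case is the classical problem of finding a line that meets given lines in projective space, which Avidan and Shashua (2000) use in computer vision. We make no claim when $N(q-K)=Rq$.

## 4. Estimation Results

### 4.1. Unit-specific Estimator

We take $r$ as given (see Note 1) and put $n=\min(N,T)$. Split the units into groups $I_1,I_2,I_3$ according to $i$ modulo 3. The steps below give estimates for $I_3$. Rotating the groups covers all units.

**Step 1.** Let $\widehat F$ contain the first $r$ principal components of $(D_i)_{i\in I_1}$, with $\widehat F'\widehat F=TI_r$.

**Step 2.** For $i\notin I_1$, compute $\widehat\Pi_i=(\hat a_i,\widehat B_i)=T^{-1}\widehat F'D_i$.

**Step 3.** For subspaces of each dimension $1,\dots,r-1$, form

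$$\widehat Q(S)=\frac1{|I_2|}\sum_{i\in I_2}\det\big(\widehat\Pi_i'M_S\widehat\Pi_i\big). \tag{5}$$

Call a local minimizer $S$ a *candidate* if $\widehat Q(S)\le n^{-1/4}$ and all eigenvalues of the Hessian at $S$ are at least $1/\log n$. Derivatives at $S$ are taken in the chart

$$S(\Theta)=\{x+\Theta x:x\in S\},\qquad \Theta:S\to S^\perp\text{ linear}, \tag{6}$$

using orthonormal bases of $S$ and $S^\perp$.

**Step 4.** For a candidate $\widehat S$, compute

$$\hat\beta_i=(\widehat B_i'M_{\widehat S}\widehat B_i)^{-1}\widehat B_i'M_{\widehat S}\,\hat a_i. \tag{7}$$

The criterion in Eq. (5) averages over units the determinantal form of the overidentifying restrictions, which goes back to Anderson and Rubin (1949). Let $H=T^{-1}\widehat F'F_e$, and let $A^+$ denote the Moore–Penrose inverse.

**Theorem 3.** *Under Assumptions 1–3, as $N,T\to\infty$ at any relative rate:*

*(i) With probability approaching one, there is exactly one candidate $\widehat S_g$ for each $g$ with $\delta_g\ge1$, and there are no others. Moreover,*

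$$\|M_{\widehat S_g}-M_{HS_g}\|=\mathcal O_P\big((NT)^{-1/2}+T^{-1}\big). \tag{8}$$

*(ii) If $\delta_0\ge1$ and Step 4 uses $\widehat S_0$, then for each fixed $i$*

$$\sqrt T(\hat\beta_i-\beta_i)=\Lambda_{i,\perp}^+\frac1{\sqrt T}F_\perp'\varepsilon_i+o_P(1). \tag{9}$$

*Let $\Omega_{i,T}$ be the variance of the leading term given $h_i$. For any finite set of units, the vectors $\Omega_{i,T}^{-1/2}\sqrt T(\hat\beta_i-\beta_i)$ converge to independent $N(0,I_K)$ vectors.*

Eq. (9) is also the expansion of infeasible two-stage least squares with controls $F$ and instruments $F_\perp$. The procedure needs neither $R$ nor the pattern of exclusions.

In the unrestricted case, it eventually returns one candidate if $q>K$ and none otherwise. The data therefore reveal whether the identification condition holds.

### 4.2. The Need for Cross-section Averages

When $\delta_0=0$, Theorem 1 shows that $S_0$ must be learned from another source. The following assumption, which is the rank condition of Juodis (2022), provides one.

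**Assumption 4 (Proxies).** *We observe the $[T\times K_z]$ matrices $Z_i=FC_i+F_\perp C_{i,\perp}+U_i$. The loadings are bounded and belong to $h_i$. The matrix $C=\mathrm E[C_i]$ has rank $R$, and $\mathrm E[C_{i,\perp}]=0$. Parts (a) and (b) of Assumption 3 hold for $(E_i,U_i)$.*

Bars denote averages over all units. Take $R$ as given, and let $\check S$ be the span of the first $R$ left singular vectors of $T^{-1}\widehat F'\overline Z$. Let $\check\beta_i$ be the estimator in Eq. (7) computed with $\check S$.

**Theorem 4.** *Under Assumptions 1–4, as $N,T\to\infty$:*

*(i) If $\delta_0\ge0$, then for each fixed $i$*

$$\check\beta_i-\beta_i=\Lambda_{i,\perp}^+\Big(\frac1TF_\perp'\varepsilon_i-\overline C_\perp C^+\lambda_i\Big)+o_P(n^{-1/2}). \tag{10}$$

*(ii) Consider the unrestricted case with $q=K$ and $K_z=R$. Condition on $h_1$, fix $c\in\mathbb R^K$, and suppose that*

$$v_*=\mathrm{Var}\big(c'\Lambda_{1,\perp}^{-1}C_{2,\perp}C^{-1}\lambda_1\,\big|\,h_1\big)>0.$$

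*There is a contiguous sequence of DGPs satisfying Assumptions 1–4 with the following property. Suppose $\sqrt N$ times the error of an estimator of $c'\beta_1$ converges to $N(0,v)$, $v\ge0$, both under the original DGP and along this sequence. Then $v\ge v_*$, however fast $T$ grows. If $N/T\to0$, then $c'\check\beta_1$ attains $v_*$.*

The second term in Eq. (10) is the counterpart of $\xi_{r,i}$ in Juodis (2022). Theorem 3 avoids it whenever there is a spare instrument. Part (ii) shows that, in the exactly identified case with endogenous regressors, it reflects a limit on the available information.

### 4.3. Mean-group Estimator

We now turn to $\mathrm E[\beta_i]$ in the unrestricted case with $q>K$, taking $r$ and $R$ as given. Averaging the $\hat\beta_i$ raises two problems. Each estimate has a finite-$T$ bias, and units with nearly singular $\Lambda_{i,\perp}$ have weak instruments. The latter resembles the irregularity in Graham and Powell (2012), although here the nearly singular matrix is unobserved.

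We address both problems by using separate time blocks. Let $L=2r$. Divide the sample period into consecutive blocks $0,\dots,L$ of nearly equal length, and drop the last $\lfloor\sqrt T\rfloor$ periods of each. Let $\widehat\Pi_{i,j}$ be the time average in Step 2 computed over block $j$, with the same $\widehat F$.

**Step A (Alignment).** For $j\ge1$ put $G_j=|I_2|^{-1}\sum_{i\in I_2}\widehat\Pi_{i,j}\widehat\Pi_{i,0}'$ and $A_j=G_1G_j^{-1}$. Set $\widetilde\Pi_{i,j}=(\tilde a_{i,j},\widetilde B_{i,j})=A_j\widehat\Pi_{i,j}$.

**Step B (Subspace).** For $k\le m$, take column $k$ of $\Pi_i^*$ from $\widetilde\Pi_{i,k}$, and column $k$ of $\Pi_i^{**}$ from $\widetilde\Pi_{i,m+k}$. Let $\widetilde S$ minimize $|I_2|^{-1}\sum_{i\in I_2}\det(\Pi_i^{*\prime}M_S\Pi_i^{**})$ over $R$-dimensional subspaces.

**Step C (Iteration).** For $i\in I_3$, set $W_i=(M_{\widetilde S}\widetilde B_{i,1})^+$ if the smallest singular value of $M_{\widetilde S}\widetilde B_{i,1}$ is at least $T^{-1/2}$. Otherwise set $W_i=0$. Starting from $b_{i,1}=0$, compute

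$$b_{i,j}=b_{i,j-1}+W_i(\tilde a_{i,j}-\widetilde B_{i,j}b_{i,j-1}),\qquad j=2,\dots,L. \tag{11}$$

After rotating the groups, define $\hat\beta_{MG}=N^{-1}\sum_ib_{i,L}$. Step C is a Neumann-series bias correction. See Dhaene and Weidner (2023) for an iteration of this type in likelihood models.

**Assumption 5 (Mean Group).** *The unrestricted case holds with $q>K$, $\|\beta_i\|\le\Delta$, and a density of $\Lambda_{i,\perp}$ bounded by $\Delta$. The law of $h_i$ may vary with $(N,T)$, provided that all constants are uniform and the law of $(\Pi_i,\beta_i)$ converges weakly to one satisfying these conditions.*

**Theorem 5.** *Let $d=q-K+1$ and $N,T\to\infty$.*

*(i) Under Assumptions 1–3 and 5, if $N=o(T^d)$, then*

$$\sqrt N\big(\hat\beta_{MG}-\mathrm E[\beta_i]\big)\xrightarrow{d}N\big(0,\lim\mathrm{Var}(\beta_i)\big).$$

*The sample covariance matrix of the $b_{i,L}$ is consistent for the limiting variance.*

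*(ii) If $N\ge T^{d+\gamma}$ for some $\gamma>0$, there are two sequences of DGPs satisfying the same assumptions, with iid normal reduced-form errors, such that no estimator of $\mathrm E[\beta_i]$ is $\sqrt N$-consistent along both. This holds even if $F$ and $F_\perp$ are observed.*

Each additional excluded factor thus extends the range of $N$ by one power of $T$. Since $d\ge2$, proportional asymptotics are always covered.

## 5. Technical Notes

Note 1 (**Number of Factors**). By the proof of Lemma 2, the number of singular values of $(D_i)_{i\in I_1}$ above $\sqrt{NT}\,n^{-1/8}$ is consistent for $r$.

Note 2 (**Labels**). The data determine which equations are identified. Deciding which of them is the outcome equation requires outside information, such as a sign. The question does not arise in the unrestricted case.

Note 3 (**Standard Errors**). Suppose $\varepsilon_{i,t}$ is white noise with variance $\sigma_i^2$. Then $\Omega_{i,T}\to\sigma_i^2(\Lambda_{i,\perp}'\Lambda_{i,\perp})^{-1}$. By Lemma 2, this is consistently estimated by $(\widehat B_i'M_{\widehat S}\widehat B_i)^{-1}$ times the residual variance from regressing $y_i-X_i\hat\beta_i$ on $\widehat F$. We do not study long-run variance estimation for unit-specific slopes.

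Note 4 (**Scope**). The estimation results require finitely many strong factors. They do not cover heterogeneous autoregressions, which generally create infinitely many. Theorems 3 and 4(i) are pointwise in the DGP. The thresholds in Step 3 are chosen for the asymptotic argument and have not been tuned for finite samples.

## 6. Proofs

### 6.1. Notes

Throughout, $\kappa$ is a generic finite constant, $\sigma_k(\cdot)$ is the $k$th largest singular value, and "w.p.a.1" means with probability approaching one. For vectors $v_1,\dots,v_k$, $\mathrm{Gram}(v_1,\dots,v_k)$ is the determinant of their matrix of inner products.

We use two consequences of Assumption 3. First, the Rosenthal inequality for mixing sequences (Doukhan, 1994, Section 1.4) gives, for non-random $w$ and each $p\ge2$,

$$\mathrm E_i|w'\operatorname{vec}E_i|^p\le\kappa_p\|w\|^p. \tag{12}$$

Second, given $h_i$, a standardized sum $\sum_tw_t\varepsilon_{i,t}$ is asymptotically normal if $\max_t|w_t|/\|w\|\to0$ (Peligrad and Utev, 1997, Theorem 2.2).

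For invertible $H$ we have $\|M_{HS}Hx\|=\min_{s\in S}\|H(x-s)\|$. Hence

$$\sigma_r(H)\|M_Sx\|\le\|M_{HS}Hx\|\le\sigma_1(H)\|M_Sx\|. \tag{13}$$

Define

$$Q_H(S)=\mathrm E\det(\Pi_i'H'M_SH\Pi_i),\qquad Q_N(S)=\frac1{|I_2|}\sum_{i\in I_2}\det(\Pi_i'H'M_SH\Pi_i),$$

where the expectation holds $H$ fixed, and let $Q=Q_{I_r}$. These functions are non-negative polynomials of degree $m$ in the entries of $M_S$. The zeros of $Q$ are the admissible subspaces. By Eq. (13),

$$\sigma_r(H)^{2m}Q(S)\le Q_H(HS)\le\sigma_1(H)^{2m}Q(S). \tag{14}$$

### 6.2. Auxiliary Lemmas

**Lemma 1.** *Let Assumption 1 hold. Let $\Phi_g$ be non-random linear maps on $S_g$ with a common target space, for $g\in\mathcal J\subset\{0,\dots,K\}$. The rank of $(\Phi_g\ell_{i,g})_{g\in\mathcal J}$ is almost surely constant. These vectors are almost surely independent if*

$$\dim\sum_{g\in J}\Phi_gS_g\ge|J|\quad\text{for all }J\subset\mathcal J, \tag{15}$$

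*and they are always dependent otherwise.*

**Proof of Lemma 1.**
Each minor is a polynomial on $S_0\times\dots\times S_K$. It therefore vanishes either identically or on a null set, so the rank almost surely takes its largest possible value. The theorem of Rado (1942) states that subspaces have linearly independent representatives if and only if any $k$ of them span at least $k$ dimensions. Apply it to the subspaces $\Phi_gS_g$. □

**Lemma 2.** *Under Assumptions 1–3, $\widehat F$ can be rotated by an orthogonal matrix depending only on $F_e$ and the data in $I_1$ so that*

$$T^{-1/2}\|\widehat F-F_e\|=o_P(1),\qquad H=I_r+o_P(1).$$

**Proof of Lemma 2.**
Write the stacked data in $I_1$ as $F_e\boldsymbol\Pi+\mathbf E$. By Eq. (12) and independence, $\mathrm E\|E_i'E_j\|^2\le\kappa T$ for $i\ne j$. For $i=j$ the bound is $\kappa T^2$. Thus

$$\|\mathbf E\|^4\le\|\mathbf E'\mathbf E\|_F^2=\mathcal O_P(N^2T+NT^2),$$

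so that $\|\mathbf E\|=\mathcal O_P(\sqrt{NT}\,n^{-1/4})$.

If $w'\Pi_i=0$ almost surely, then $w$ is orthogonal to every $S_g$, and hence $w=0$. Therefore $\mathrm E[\Pi_i\Pi_i']$ is positive definite and $\sigma_r(\boldsymbol\Pi)$ is of exact order $\sqrt N$.

Let $M_{\widehat F}=I_T-T^{-1}\widehat F\widehat F'$. Optimality of principal components gives $\|M_{\widehat F}F_e\boldsymbol\Pi\|\le2\|\mathbf E\|$. It follows that

$$T^{-1/2}\|F_e-\widehat FH\|=T^{-1/2}\|M_{\widehat F}F_e\|=o_P(1).$$

Hence $H'H=I_r+o_P(1)$. Rotating $\widehat F$ by the orthogonal factor in the polar decomposition of $H$ proves the claim. □

All our slope estimators are invariant to this rotation, so we adopt it from now on.

**Lemma 3.** *Let Assumption 1 hold and $\delta_g\ge1$.*

*(i) The Hessian of $Q$ at $S_g$ is positive definite.*

*(ii) Let $H=I_r+o_P(1)$. Let $\widetilde Q$ be a polynomial of degree $m$ in $M_S$ whose coefficients differ from those of $Q_N$ by $\mathcal O_P(\epsilon)$, where $\epsilon\to0$. Then there is a fixed neighbourhood of $S_g$ in which $\widetilde Q$ has exactly one local minimizer $\widetilde S$ w.p.a.1, and $\|M_{\widetilde S}-M_{HS_g}\|=\mathcal O_P(\epsilon)$. In the unrestricted case, $\widetilde S$ is w.p.a.1 the global minimizer in dimension $R$.*

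**Proof of Lemma 3.**
*Part (i).* We have

$$\det(\Pi_i'M_S\Pi_i)=(\det\Gamma_i)^{-2}\,\mathrm{Gram}(M_S\ell_{i,0},\dots,M_S\ell_{i,K}).$$

Fix $\Theta\ne0$ and take $S=S_g(t\Theta)$ as in Eq. (6). Then $M_S\ell_{i,g}=-tM_S\Theta\ell_{i,g}$. As $t\to0$, the determinant divided by $t^2$ converges to

$$(\det\Gamma_i)^{-2}\,\mathrm{Gram}\big(\Theta\ell_{i,g},\ (M_{S_g}\ell_{i,k})_{k\ne g}\big).$$

These vectors satisfy Eq. (15). For $J=\{g\}$ this holds because $\Theta\ne0$. For any other non-empty $J$, the dimension is at least $|J\setminus\{g\}|+1$ because $\delta_g\ge1$.

The limit is thus almost surely positive, and Fatou's lemma gives $\liminf_{t\to0}t^{-2}Q(S_g(t\Theta))>0$. Since $Q$ is smooth, non-negative and zero at $S_g$, the claim follows.

*Part (ii).* Choose a closed ball in the chart at $S_g$ on which the Hessian of $Q$ is at least $2c_0I$, with $c_0>0$. The coefficients of $Q_N$ and $\widetilde Q$ converge in probability to those of $Q$. Hence both Hessians are at least $c_0I$ on the ball w.p.a.1.

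The coordinate $\Theta_N$ of $HS_g$ is $o_P(1)$, and $Q_N$ attains its minimum value of zero there. The minimizer $\widetilde\Theta$ of $\widetilde Q$ on the ball therefore satisfies

$$\frac{c_0}2\|\widetilde\Theta-\Theta_N\|^2\le Q_N(\widetilde\Theta)-Q_N(\Theta_N)\le(Q_N-\widetilde Q)(\widetilde\Theta)-(Q_N-\widetilde Q)(\Theta_N)\le\mathcal O_P(\epsilon)\|\widetilde\Theta-\Theta_N\|.$$

This gives the rate and shows that $\widetilde\Theta$ is interior. Strict convexity gives uniqueness.

In the unrestricted case, Theorem 1(iii) and compactness show that $Q$ is bounded away from zero outside the ball. This gives the last claim. □

### 6.3. Identification

**Proof of Theorem 1.**
Note that $\dim M_SS_J=\dim(S_J+S)-\dim S$. Call $J$ *deficient for $S$* if this number is less than $|J|$. By Lemma 1, $S$ is admissible if and only if it has a deficient set.

*Part (i).* The rank of $\Lambda_{i,\perp}$ equals that of $(M_{S_0}\ell_{i,1},\dots,M_{S_0}\ell_{i,K})$. For these vectors, Eq. (15) says that $\delta_0\ge0$.

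*Part (ii), sufficiency.* Let $\delta_g\ge1$. Then $S_g$ is a proper subspace, and $\operatorname{rk}(M_{S_g}\Pi_i)=K$ almost surely as in part (i).

Let $S\ne S_g$ have the same dimension and be close to $S_g$. Rank is lower semicontinuous. Hence, for every non-empty $J\ne\{g\}$,

$$\dim M_SS_J\ge\dim M_{S_g}S_J\ge|J\setminus\{g\}|+1\ge|J|.$$

Also $\dim M_SS_g\ge1$. Thus $S$ has no deficient set, and $S_g$ is isolated.

*Part (ii), necessity.* Let $S$ be determinate, and let $J$ be any deficient set for it. We first show that $S=S_J$. If not, choose $v\in S$, $w\notin S$ and a linear functional $\varphi$ with $\varphi(v)=1$ as follows.

- If $S\not\subset S_J$, take $v\notin S_J$ and let $\varphi$ vanish on $S_J$.
- If $S\subsetneq S_J$, take any non-zero $v\in S$ and take $w\in S_J\setminus S$.

For small $t\ne0$, the map $\Psi_tx=x+t\varphi(x)w$ is invertible and preserves $S_J$. Hence $J$ is also deficient for $\Psi_tS$, which is therefore admissible. But $\Psi_tS$ contains $v+tw\notin S$ and converges to $S$ as $t\to0$. This contradicts isolation, so $S=S_J$.

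It follows that $K=\operatorname{rk}(M_S\Pi_i)\le m-|J|$. Thus every deficient set is a singleton, and $S=S_g$ for some $g$.

If $\delta_g\le0$, a minimizing set in Eq. (4) together with $g$ would be a deficient set with at least two elements. Hence $\delta_g\ge1$.

*Part (iii).* Here $S_J=\mathbb R^r$ for every non-empty $J\ne\{0\}$. Hence $\delta_0=q-K$, and $\delta_g<0$ for $g\ge1$. If $q>K$ and $\dim S\le R$, then $\dim M_SS_J\ge q\ge m$ for all such $J$. So only $\{0\}$ can be deficient, and this forces $S=S_0$. □

**Proof of Theorem 2.**
The vector $\omega=(\lambda_i,B_i)_{i\le N}$ has a density on a Euclidean space $\mathcal W$. After removing a null set, any $R$ of the $\lambda_i$ are independent and every $\Lambda_{i,\perp}$ has rank $K$.

*Part (i).* We count dimensions, in the spirit of the argument of Bekker and ten Berge (1997) for factor analysis.

A solution with $S=S_0$ has the true slopes. For a solution with $S\ne S_0$, put

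$$j=R-\dim(S\cap S_0),\qquad I=\{i:\ell_{i,0}\in S\},\qquad k=|I|.$$

Then $1\le j\le\min(R,q)$ and $k\le R-j$. Fix $j$ and $I$. The corresponding pairs $(S,\omega)$ form a semialgebraic set.

Choosing first $S\cap S_0$ and then $S$ shows that $S$ ranges over a set of dimension at most $j(R-j)+jq$. Given $S$, the units are restricted as follows.

- For $i\in I$, the vector $\ell_{i,0}$ lies in $S\cap S_0$. This has codimension $j$.
- For $i\notin I$, we have $\ell_{i,0}+B_i(\beta_i-\tilde\beta_i)\in S$ with $\tilde\beta_i\ne\beta_i$. So the columns of $B_i$ are dependent modulo $S+\mathbb R\ell_{i,0}$. The quotient has dimension $q-1$, and rank-deficient $[(q-1)\times K]$ matrices have codimension $q-K$.

A semialgebraic set has dimension at most that of its base plus that of its largest fibre, and projections do not raise dimension (Bochnak et al., 1998, Sections 2.8 and 9.3). The exceptional $\omega$ therefore form a set of dimension below $\dim\mathcal W$, provided that

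$$kj+(N-k)(q-K)>j(R-j)+jq. \tag{16}$$

The left side is affine in $k$, so it suffices to check the endpoints. At $k=0$, use $N(q-K)>Rq$ and

$$Rq-j(R-j)-jq=(R-j)(q-j)\ge0.$$

At $k=R-j$, use

$$(N-R+j)(q-K)>Rq-(R-j)q=jq.$$

Thus Eq. (16) holds. There are finitely many pairs $(j,I)$, so the exceptional set is null.

*Part (ii).* Write $S=S_0(\Theta)$ and $\gamma_i=\beta_i-\tilde\beta_i$. The solutions are then given by

$$\Lambda_{i,\perp}\gamma_i-\Theta(\lambda_i+\Lambda_i\gamma_i)=0,\qquad i\le N. \tag{17}$$

The derivative at zero is the map $(\gamma,\Theta)\mapsto(\Lambda_{i,\perp}\gamma_i-\Theta\lambda_i)_{i\le N}$. Its minors are polynomials in $\omega$. It is therefore almost surely onto if it is onto for one $\omega$.

To construct such an $\omega$, run cyclically through the $q$ coordinates and assign $q-K$ of them to each unit in turn. Each coordinate is assigned to at most $R$ units. Let $\Lambda_{i,\perp}$ span the $K$ coordinates not assigned to unit $i$, and let any $R$ of the $\lambda_i$ be independent. Each row of $\Theta$ can then produce arbitrary values for the units to which that coordinate is assigned. The $\gamma_i$ produce all remaining values.

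By the implicit function theorem, the solutions near zero form a manifold of dimension $Rq-N(q-K)>0$. If all $\gamma_i$ vanish, Eq. (17) gives $\Theta=0$. Hence every other point of this manifold has different slopes. □

### 6.4. Unit-specific Estimators

**Proof of Theorem 3.**
For $i\notin I_1$ we have the exact representation

$$\widehat\Pi_i=H\Pi_i+\eta_i,\qquad\eta_i=T^{-1}\widehat F'E_i.$$

Condition on all $h_i$ and on the data in $I_1$. The $\eta_i$ are then independent and centred. By Eq. (12), their $L^p$ norms are $\mathcal O(T^{-1/2})$.

*Part (i).* Each coefficient of $\widehat Q$ is an average of a fixed polynomial in $\widehat\Pi_i$. The terms linear in $\eta_i$ average to $\mathcal O_P((NT)^{-1/2})$, and the higher-order terms are $\mathcal O_P(T^{-1})$. Thus Lemma 3 applies with $\epsilon=(NT)^{-1/2}+T^{-1}$.

For each $g$ with $\delta_g\ge1$, it gives a unique local minimizer near $S_g$, which satisfies Eq. (8). The criterion there is $\mathcal O_P(\epsilon)$ and the Hessian has a positive definite limit. So this minimizer is a candidate w.p.a.1.

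It remains to exclude other candidates. The coefficients of $\widehat Q-Q_H$ are $\mathcal O_P(n^{-1/2})$. By Eq. (14), w.p.a.1 every candidate $S$ satisfies $Q(H^{-1}S)\le\kappa n^{-1/4}$. By compactness, there is then no candidate in a dimension that has no admissible subspace.

In the remaining dimensions we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It bounds the distance to the zero set of $Q$ by a constant times a positive power of $Q$. Hence every candidate lies within $\kappa n^{-\alpha}$ of $HS^*$, for some admissible $S^*$ and a fixed $\alpha\in(0,1/2)$.

The smallest Hessian eigenvalue is Lipschitz in the subspace and in the coefficients. The smallest eigenvalue for $Q_H$ at $HS^*$ is therefore at least $1/\log n-\kappa n^{-\alpha}>0$. So $HS^*$ is an isolated zero of $Q_H$, and $S^*$ is isolated.

Moreover, $\operatorname{rk}(M_{S^*}\Pi_i)=K$ almost surely. Otherwise, by Lemma 1, two singular values would vanish almost surely. Then $Q_H$ would vanish to fourth order at $HS^*$, and its Hessian would be zero.

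Thus $S^*$ is determinate. By Theorem 1 it equals some $S_g$ with $\delta_g\ge1$, and the candidate is the minimizer already found.

*Part (ii).* By Eq. (3),

$$\hat\beta_i-\beta_i=(\widehat B_i'M_{\widehat S}\widehat B_i)^{-1}\widehat B_i'M_{\widehat S}\big(M_{\widehat S}H\ell_{i,0}+T^{-1}\widehat F'\varepsilon_i\big). \tag{18}$$

The matrix in front of the parentheses converges to $(0,\Lambda_{i,\perp}^+)$. Since $M_{HS_0}H\ell_{i,0}=0$, Eq. (8) gives $M_{\widehat S}H\ell_{i,0}=o_P(T^{-1/2})$. By independence, Eq. (12) and Lemma 2, we have $T^{-1/2}(\widehat F-F_e)'\varepsilon_i=o_P(1)$. This proves Eq. (9).

Assumption 2 implies that the largest row norm of $F_e$ is $o(\sqrt T)$. Given $h_i$, the eigenvalues of $\Omega_{i,T}$ are bounded above and away from zero. Normality follows from the central limit theorem in Section 6.1 and the Cramér–Wold device. The leading terms are independent over units. □

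**Proof of Theorem 4.**
*Part (i).* We have $T^{-1}F_e'\overline U=\mathcal O_P((NT)^{-1/2})$ and $T^{-1/2}\|\overline U\|=\mathcal O_P(N^{-1/2})$. By Lemma 2, $T^{-1}\widehat F'\overline U=o_P(N^{-1/2})$. Hence

$$G\equiv T^{-1}\widehat F'\overline Z=G_*+\Xi,\qquad G_*=H\begin{pmatrix}\overline C\\0\end{pmatrix},\qquad\Xi=\begin{pmatrix}0\\\overline C_\perp\end{pmatrix}+o_P(N^{-1/2}).$$

W.p.a.1, $G_*$ has rank $R$, its non-zero singular values are bounded away from zero, and $G_*\overline C^+\lambda_i=H\ell_{i,0}$.

The matrix $M_{\check S}G$ has norm at most $\|\Xi\|$ and annihilates the first $R$ right singular vectors of $G$. By Wedin's theorem, their span is within $\mathcal O_P(\|\Xi\|)$ of the row space of $G_*$, which contains $\overline C^+\lambda_i$. Thus $M_{\check S}G\overline C^+\lambda_i=\mathcal O_P(N^{-1})$, and

$$M_{\check S}H\ell_{i,0}=-M_{\check S}\Xi\,\overline C^+\lambda_i+\mathcal O_P(N^{-1})=-\begin{pmatrix}0\\\overline C_\perp C^+\lambda_i\end{pmatrix}+o_P(N^{-1/2}).$$

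Substituting in Eq. (18), with $\check S$ in place of $\widehat S$, gives Eq. (10).

*Part (ii).* For $j\ge2$ let $\psi_j=c'\Lambda_{1,\perp}^{-1}C_{j,\perp}C^{-1}\lambda_1$. This variable is bounded, with mean zero and variance $v_*$. Reweight the law of each $h_j$ by $1+N^{-1/2}\psi_j$. Keep the factors and the conditional laws of the reduced-form errors unchanged.

The mean of $(C_j',C_{j,\perp}')'$ now has column space $S_0(\Theta_N)$, where

$$\Theta_N=N^{-1/2}\mathrm E[\psi_jC_{j,\perp}]C^{-1}+\mathcal O(N^{-1}).$$

Take this as the new confounding subspace. By Eq. (17), the new slopes are $\beta_j-\gamma_j$, with

$$\gamma_j=(\Lambda_{j,\perp}-\Theta_N\Lambda_j)^{-1}\Theta_N\lambda_j.$$

The inverse exists almost surely. Given $B_j$, the linear map $\lambda_j\mapsto\lambda_j+\Lambda_j\gamma_j$ has determinant $\det\Lambda_{j,\perp}/\det(\Lambda_{j,\perp}-\Theta_N\Lambda_j)\ne0$. The new loadings therefore have a density. After an orthogonal rotation of the factors, the new DGP satisfies Assumptions 1–4.

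The target moves by $-c'\gamma_1=-N^{-1/2}v_*+\mathcal O(N^{-1})$. The log likelihood ratio of $(h_2,\dots,h_N)$ is

$$N^{-1/2}\sum_{j\ge2}\psi_j-v_*/2+o_P(1).$$

Hence the sequence is contiguous. The limit superior of the total variation distance between the two laws of the data is at most $2\Phi(\sqrt{v_*}/2)-1$, where $\Phi$ is the standard normal distribution function.

For an estimator with the stated property, the event that it exceeds the midpoint of the two targets has probabilities whose difference tends to $2\Phi(v_*/(2\sqrt v))-1$. This is read as one if $v=0$. Comparing the two expressions gives $v\ge v_*$.

If $N/T\to0$, Eq. (10) gives $\sqrt Nc'(\check\beta_1-\beta_1)=-N^{-1/2}\sum_{j\ge2}\psi_j+o_P(1)$. By Le Cam's third lemma, its limit along the new sequence is $N(-v_*,v_*)$. This shift equals that of the target, so $v=v_*$. □

### 6.5. Mean-group Estimator

**Proof of Theorem 5.**
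*Part (i).* Lemmas 2 and 3 remain valid under the drift allowed by Assumption 5, with $Q$ computed under the limiting law. Indeed, sample moments of the bounded matrices $\Pi_i$ converge to the limiting moments.

It suffices to consider one rotation of the groups. For units outside $I_1$, replace the retained blocks of errors by blocks that are independent given $h_i$ and have the same marginal laws. This changes the joint law by at most $NL\Delta\rho^{\lfloor\sqrt T\rfloor}\to0$ in total variation.

We may therefore write $\widehat\Pi_{i,j}=H_j\Pi_i+\eta_{i,j}$. By Assumption 2 and Lemma 2, $H_j=I_r+o_P(1)$. Given all $h_i$ and the data in $I_1$, the $\eta_{i,j}$ are centred, independent over both indices, and $\mathcal O(T^{-1/2})$ in every $L^p$. Put $\epsilon=(NT)^{-1/2}$.

*(a) Alignment and subspace.* Let $\Sigma_N=|I_2|^{-1}\sum_{i\in I_2}\Pi_i\Pi_i'$. All error terms in $G_j$ are conditionally centred. Hence $G_j=H_j\Sigma_NH_0'+\mathcal O_P(\epsilon)$, and

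$$A_j=H_1H_j^{-1}+\mathcal O_P(\epsilon).$$

Replacing $A_j$ by $H_1H_j^{-1}$ changes the coefficients of the criterion in Step B by $\mathcal O_P(\epsilon)$. After this replacement, each determinant is multilinear in $2m$ conditionally independent columns, whose means are the columns of $H_1\Pi_i$. The criterion then has conditional mean $Q_N$ with $H=H_1$, and its coefficients have conditional variances of order $\epsilon^2$. Lemma 3 gives

$$\|M_{\widetilde S}-M_{H_1S_0}\|=\mathcal O_P(\epsilon).$$

From here on, condition on the units in $I_1\cup I_2$. Work on an event on which the last two remainders are at most $\kappa\epsilon$ and $\|H_j-I_r\|\le1/2$ for all $j$. Its probability can be made arbitrarily close to one by the choice of $\kappa$.

*(b) The recursion.* Fix $i\in I_3$. Put $B_*=M_{H_1S_0}H_1B_i$ and $s=\sigma_K(\Lambda_{i,\perp})$. By Eq. (13), $\sigma_K(B_*)\ge s/2$. Define

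$$\zeta_j=M_{\widetilde S}\widetilde B_{i,j}-B_*,\qquad\chi_j=M_{\widetilde S}(\tilde a_{i,j}-\widetilde B_{i,j}\beta_i).$$

Given $h_i$, these pairs are independent over $j$. Their means are $\mathcal O(\epsilon)$ and their $L^p$ norms are $\mathcal O(T^{-1/2})$.

Since $W_i=W_iM_{\widetilde S}$, the error $u_j=b_{i,j}-\beta_i$ satisfies

$$u_j=(I_K-W_iB_*-W_i\zeta_j)u_{j-1}+W_i\chi_j,\qquad\|u_1\|\le\Delta. \tag{19}$$

Let $z=1+\sqrt T\|\zeta_1\|$ and $\pi_i=\min\{1,(s\sqrt T)^{-1}\}$. We claim that

$$T^{-1/2}\|W_i\|+\|I_K-W_iB_*\|\le4z^2\pi_i. \tag{20}$$

If $W_i\ne0$, then $I_K-W_iB_*=W_i\zeta_1$, so the left side is at most $zT^{-1/2}\|W_i\|\le z$. If $W_i=0$, it equals one. This proves the claim when $s\sqrt T<4z$, because then $4z\pi_i\ge1$.

When $s\sqrt T\ge4z$, we have $\sigma_K(B_*+\zeta_1)\ge s/4\ge T^{-1/2}$. So $W_i\ne0$ and $\|W_i\|\le4/s$, and the claim follows again.

All moments of $z$ are bounded. Eqs. (19) and (20) and Hölder's inequality therefore give

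$$\mathrm E_i\|u_L\|^2\le\kappa\pi_i^2. \tag{21}$$

Let $\bar u_j$ be the mean of $u_j$ given $h_i$ and block 1. By independence of the blocks,

$$\|\bar u_j\|\le\kappa z^2\pi_i\big(\|\bar u_{j-1}\|+N^{-1/2}\big).$$

Iterating this bound yields

$$\|\mathrm E_iu_L\|\le\kappa\big(\pi_i^{L-1}+\pi_iN^{-1/2}\big). \tag{22}$$

*(c) Averaging.* If $s\le x$, some column of $\Lambda_{i,\perp}$ is within $\sqrt Kx$ of the span of the others. The support and the density are bounded, so $P(s\le x)\le\kappa x^d$. Hence $\mathrm E\pi_i^2\to0$. Since $L-1>d$, we also have

$$\mathrm E\pi_i^{L-1}\le\kappa T^{-d/2}\int_0^1x^{L-2-d}\,dx\le\kappa T^{-d/2}.$$

The errors $u_L$ are conditionally independent over $i\in I_3$. By Eqs. (21) and (22), their average is $\mathcal O_P(T^{-d/2})+o_P(N^{-1/2})$. Combining the three rotations and using $N=o(T^d)$, we obtain

$$\hat\beta_{MG}=\frac1N\sum_{i=1}^N\beta_i+o_P(N^{-1/2}),\qquad\frac1N\sum_{i=1}^N\|b_{i,L}-\beta_i\|^2=o_P(1).$$

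The central limit theorem and the law of large numbers for the bounded $\beta_i$ complete the proof.

*Part (ii).* We use moment matching, as in Cai and Low (2011). Fix an integer $p\ge2$ and put $\tau=T^{-1/2}N^{-1/p}$. Let $k$ be a function supported on $[-1,1]^d$ with $|k|\le1$, $\int k>0$, and vanishing moments of orders $1,\dots,p-1$. A rescaled product of higher-order kernels has these properties.

Draw the following quantities independently.

- The matrix $\Lambda_i$ and the first $R$ entries of $a_i$ are uniform on cubes.
- The $[q\times(K-1)]$ matrix $B_\circ$ is uniform on a small cube around $(I_{K-1},0)'$.
- The vector $\alpha$ is uniform on $[-1,1]^{K-1}$.
- The pair $(\theta,w)\in\{-1,1\}\times[-1,1]^d$ has density $2^{-d-1}\{1\pm\theta k(w/\tau)\}$.

The sign in the last density distinguishes the two DGPs. For $K=1$, omit $B_\circ$ and $\alpha$. Set

$$\Lambda_{i,\perp}=\big(B_\circ\alpha+(0',w')',\ B_\circ\big),\qquad\beta_i=\theta(1,-\alpha')'.$$

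Let the last $q$ entries of $a_i$ equal $\Lambda_{i,\perp}\beta_i=\theta(0',w')'$, and define $\lambda_i$ by Eq. (3). Let $E_i$ have iid standard normal entries, and take any factors satisfying Assumption 2.

All loadings and slopes are bounded, and $(\lambda_i,B_i)$ has a bounded density. Both laws converge to the law with $k=0$. Hence Assumptions 1–3 and 5 hold. The first entries of the two mean slopes are $\pm2^{-d}\tau^d\int k$.

Condition on everything except $(\theta,w)$ and the errors. The mean of $\operatorname{vec}D_i$ is $\mu+\nu_\theta(w)$, where $\mu$ is free of $(\theta,w)$, the map $\nu_\theta$ is linear, and $\|\nu_\theta(w)\|\le\kappa\sqrt T\|w\|$. With $\phi$ the standard normal density, the two densities of $\operatorname{vec}D_i$ differ by

$$2^{-d}\sum_{\theta=\pm1}\theta\int k(w/\tau)\,\phi\big(\cdot-\mu-\nu_\theta(w)\big)\,dw.$$

Expand in $w$. The constant term cancels in the sum over $\theta$, and the terms of orders $1,\dots,p-1$ integrate to zero. In any dimension, the $p$th derivative of $\phi$ in direction $\nu$ has $L^1$ norm at most $\sqrt{p!}\,\|\nu\|^p$.

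The $L^1$ distance for one unit is therefore at most $\kappa\tau^d(\sqrt T\tau)^p=\kappa\tau^d/N$. For the whole sample it is at most $\kappa\tau^d\to0$.

On the other hand, $N\ge T^{d+\gamma}$ implies

$$\sqrt N\tau^d\ge N^{\frac{\gamma}{2(d+\gamma)}-\frac dp},$$

which diverges if $p$ is chosen large enough. The two DGPs are thus asymptotically indistinguishable, while $\sqrt N$ times the distance between their mean slopes diverges. No estimator can be $\sqrt N$-consistent under both. □

## References

Anderson, T. W. and H. Rubin (1949): "Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations," *Annals of Mathematical Statistics*, 20, 46–63.

arXiv:2612.21272 (2026): "A Covariance Structure Approach to Identification and Estimation in Short Linear Panel Regressions with Dynamics, Endogeneity, and Interactive Fixed Effects," Preprint.

Avidan, S. and A. Shashua (2000): "Trajectory Triangulation: 3D Reconstruction of Moving Points from a Monocular Image Sequence," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 348–357.

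Bai, J. (2009): "Panel Data Models with Interactive Fixed Effects," *Econometrica*, 77, 1229–1279.

Bai, J. and S. Ng (2010): "Instrumental Variable Estimation in a Data Rich Environment," *Econometric Theory*, 26, 1577–1606.

Bekker, P. A. and J. M. F. ten Berge (1997): "Generic Global Identification in Factor Analysis," *Linear Algebra and its Applications*, 264, 255–263.

Bochnak, J., M. Coste, and M.-F. Roy (1998): *Real Algebraic Geometry*, Springer.

Cai, T. T. and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

Chen, K. and H. Freeman (2026): "Linear Regression with Common Unobserved Heterogeneity," arXiv:2610.25589.

Dhaene, G. and M. Weidner (2023): "Approximate Functional Differencing," *SERIEs*, 14, 379–416.

Doukhan, P. (1994): *Mixing: Properties and Examples*, Springer.

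Graham, B. S. and J. L. Powell (2012): "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models," *Econometrica*, 80, 2105–2152.

Harding, M. and C. Lamarche (2011): "Least Squares Estimation of a Panel Data Model with Multifactor Error Structure and Endogenous Covariates," *Economics Letters*, 111, 197–199.

Juodis, A. (2022): "A Regularization Approach to Common Correlated Effects Estimation," *Journal of Applied Econometrics*, 37, 788–810, with Supplementary Online Appendix.

Kaddoura, Y. (2026): "Interactive Effects with a Fixed Number of Units: Identification and Estimation," arXiv:2612.21985.

Koopmans, T. C., H. Rubin, and R. B. Leipnik (1950): "Measuring the Equation Systems of Dynamic Economics," in *Statistical Inference in Dynamic Economic Models*, ed. by T. C. Koopmans, Wiley.

Moon, H. R. and M. Weidner (2026): "Nuclear Norm Regularized Estimation of Panel Regression Models," arXiv:1810.10987.

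Norkutė, M., V. Sarafidis, T. Yamagata, and G. Cui (2021): "Instrumental Variable Estimation of Dynamic Linear Panel Data Models with Defactored Regressors and a Multifactor Error Structure," *Journal of Econometrics*, 220, 416–446.

Peligrad, M. and S. Utev (1997): "Central Limit Theorem for Linear Processes," *Annals of Probability*, 25, 443–456.

Pesaran, M. H. (2006): "Estimation and Inference in Large Heterogeneous Panels with a Multifactor Error Structure," *Econometrica*, 74, 967–1012.

Rado, R. (1942): "A Theorem on Independence Relations," *Quarterly Journal of Mathematics*, 13, 83–89.

Rigobon, R. (2003): "Identification Through Heteroskedasticity," *Review of Economics and Statistics*, 85, 777–792.

Stauskas, O. and I. De Vos (2024): "Handling Distinct Correlated Effects with CCE," MPRA Paper No. 121005.
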